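# On Anti-Corruption Publication for Many Victims under Independent Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Anti-corruption publication limits what an adversary learns about one victim after obtaining the sensitive values of other people. This paper asks what it costs to protect an arbitrary joint predicate of $r$ victims. We assume fixed public QI-groups, $d$ sensitive values, and background knowledge that is independent across individuals and $\lambda$-skewed for the uncorrupted ones. For $\lambda\ge 2/d$ and $\Delta\le 1/4$, we determine, up to absolute constants, how close in total variation a release with a $\Delta$-growth guarantee can be to an unperturbed random sample. For large groups, the cost grows linearly in $r\lambda$, then as $\sqrt{r\lambda}$, and stops growing at $r\lambda=1/\Delta^2$. Hence every predicate of the whole table can be protected, for every output, at a sampling rate that does not depend on the table size. The upper bound comes from a simple technique that samples and duplicates tuples according to one secret noise level.

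## I. INTRODUCTION

A publisher who anonymizes a table usually partitions its tuples into *QI-groups*, so that the members of a group cannot be told apart by quasi-identifiers such as age and zipcode. Tao, Xiao, Li and Zhang [1] observed that this fails under *corruption*. An adversary who knows the diseases of the other members of a group can deduce the victim's disease, and releasing only a random sample does not remove the danger. Their remedy, perturbed generalization, publishes one randomly perturbed tuple per group. It offers a *$\Delta$-growth guarantee*: whatever is published, the adversary's confidence in any predicate of the victim's disease rises by at most $\Delta$.

### A. Motivation

That guarantee allows any predicate, but only one victim. Many harmful questions concern several people. An insurer may want to know how many employees of a company are chronically ill, or a neighbor whether two patients have the same disease.

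Protecting each individual does not settle such questions. Suppose that a release raises the probability of illness from $0.50$ to $0.51$, independently for each of 100,000 employees. Nobody suffers growth above $0.01$. Yet, by Hoeffding's inequality, the confidence in "more than 50.5% of them are ill" rises from below $0.01$ to above $0.99$.

The standard repair is differential privacy [3] with $\varepsilon\approx\Delta/\sqrt r$, where $r$ is the number of victims (cf. [4], [5]). The noise then grows without bound in $r$. We ask whether this is unavoidable when the goal is to release a sample. *How close to a plain random sample can a publication be, if it must protect every predicate of $r$ victims against corruption?*

### B. Contributions

Suppose that $n$ tuples lie in $g$ fixed public groups of sizes $k_1,\dots,k_g$, and that there are $d$ sensitive values. The adversary regards individuals as independent, may corrupt any of them, and gives probability at most $\lambda$ to each value of an uncorrupted individual. A release is *$\alpha$-faithful* if, on every table, it is within total variation distance $\alpha$ of a plain sample of rate $s$.

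First, we present *branched sampling*. For $s\le1/4$ it is $\alpha$-faithful, and it limits the growth to
$$\min\{2\beta r\lambda,\ 2\beta\sqrt{r\lambda},\ \sqrt\beta\},\qquad \beta=6sgd/\alpha,$$
for all $r$ and $\lambda$ at once (Theorem 1). At rate $s=\alpha\Delta^2/(6gd)$, it therefore protects every predicate of the entire table. With the other parameters fixed, it releases $\Theta(n)$ rows, whereas the bound obtained through differential privacy allows $\Theta(\sqrt n)$.

Second, we prove a matching lower bound. For $\lambda\ge2/d$ and $\Delta\le1/4$, the best achievable $\alpha$ is, within absolute constant factors,
$$\Phi=\min\Big\{1,\ s\sum_{j=1}^g\min\{k_j,d\tau\}\Big\},\quad\text{where}\quad \tau=\frac1\Delta\min\Big\{r\lambda,\ \sqrt{r\lambda},\ \frac1\Delta\Big\}\tag{1}$$
(Theorem 2). Thus, up to a constant, protecting $1/(\lambda\Delta^2)$ victims jointly is as expensive as protecting everybody. The lower bound uses no corruption, so resisting corruption also costs only a constant factor.

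Third, we show that this saturation depends on sampling sparsely. Consider predicates of the whole table, with equal groups, $gd\ge60$, $n\ge(gd/\Delta)^2$, and $\lambda,\Delta$ as above. Below a rate of order $\Delta^2/(gd)$, the release can equal a plain sample with probability $0.99$. Above a rate of the same order, every method must, on some table, change $\Omega(sgd\sqrt n/\Delta)$ rows with probability at least $1/2$ (Theorem 3).

Section II defines the problem, and Section III examines two existing approaches. Section IV describes branched sampling. Section V models joint attacks, and Section VI proves the theorems. Section VII reviews related work, and Section VIII concludes.

## II. PROBLEM SETTINGS

The microdata is a vector $x=(x_1,\dots,x_n)$ of sensitive values from a domain of size $d\ge2$. The individuals and their partition into QI-groups are public, and the partition does not depend on $x$. A *cell* is a pair consisting of a group and a sensitive value, so there are $m=gd$ cells.

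Generalized tuples in the same cell are identical. A generalized table is therefore a histogram $h\in\{0,1,2,\dots\}^m$. We write $e_c$ for the histogram with a single tuple in cell $c$. A *method* is any randomized map from microdata to histograms, and the adversary knows which method is used.

### A. Cardinality

The size of the release is governed by a rate $s\in(0,1]$. The *plain sample* keeps each generalized tuple independently with probability $s$ and changes no sensitive value. Unlike [1], we treat $sn$ as a target for the expected size rather than a hard limit.

### B. Privacy

*Definition 1 (Background Knowledge):* A prior is *$\lambda$-admissible* if it is a product $\pi=\pi_1\times\dots\times\pi_n$ in which each $\pi_i$ is either a point mass (individual $i$ is corrupted) or $\lambda$-skewed, meaning that no value has probability above $\lambda$. □

*Definition 2 (Joint Growth):* A method gives an *$(r,\lambda,\Delta)$-guarantee* if
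$$P_{post}(Q)-P_{prior}(Q)\le\Delta$$
for every $\lambda$-admissible prior, every predicate $Q$ of the values of at most $r$ individuals, and every output of positive probability. □

Equivalently, the prior and posterior distributions of the victims' values are within total variation (TV) distance $\Delta$. The case $r=1$ corresponds to the $\Delta$-growth guarantee of [1]. No failure probability is allowed.

Some restriction on the prior is necessary for any useful release [7]. Independence still leaves room for statistical learning. An analyst who is unsure about the population holds a mixture of admissible priors, and the release can change the mixture weights greatly. An $(n,\lambda,\Delta)$-guarantee says that each component of the mixture moves by at most $\Delta$.

### C. Utility

*Definition 3 (Faithfulness):* A method is *$\alpha$-faithful* if, for every microdata, its output distribution is within TV distance $\alpha$ of that of the plain sample. □

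The two can then be coupled so that the entire tables coincide with probability at least $1-\alpha$. Consequently, the success probability of any mining algorithm drops by at most $\alpha$.

## III. LIMITS OF EXISTING APPROACHES

### A. Perturbation with a Public Retention Probability

Uniform perturbation [1], [2] retains each value with probability $p$, and otherwise redraws it uniformly. The obvious way to obtain many rows from a group is to perturb first and then take a plain sample. For large tables, this cannot be both faithful and private, even for one victim.

*Lemma 1:* Let $g=1$ and $sn\ge4$. If the above method is $1/2$-faithful, then, with corruption, some output raises a confidence of $1/d$ about one victim to at least $1-2/(s^2n)$.

*Proof:* Let $u=(1-p)/d$. On the table whose values all equal 2, faithfulness requires $(1-s(d-1)u)^n\ge1/2$. Hence $(d-1)u\le1/(sn)$, and $p=1-du\ge1/2$.

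Let the victim have a uniform prior, and let everybody else be known to have value 2. If $u=0$, any output containing value 1 reveals the victim's value. Otherwise, consider the output consisting of $j=\lceil sn\rceil$ rows of value 1. It is more likely by a factor $R=1+jp/(nu)$ when the victim has value 1 than otherwise. The posterior confidence in value 1 is
$$\frac{R}{R+d-1}\ge1-\frac{(d-1)u}{sp}\ge1-\frac2{s^2n}.\qquad\square$$

### B. Noisy Counts

A stronger baseline adds independent geometric noise [8] to the counts. Cell $c$ receives an integer $Z_c$ with $P[Z_c=z]\propto e^{-\varepsilon|z|}$. Negative counts are set to zero, and a plain sample of the resulting table is published.

*Lemma 2:* With $\varepsilon=\Delta/\sqrt r\le1$, this method gives an $(r,1,\Delta)$-guarantee. Its output $y$ can be coupled with the plain sample $y^0$ so that $\mathbb E\|y-y^0\|_1\le sm\sqrt r/\Delta$. In particular, it is $(sm\sqrt r/\Delta)$-faithful.

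*Proof:* Removing a tuple multiplies the probability of any output by a factor in $[e^{-\varepsilon},e^\varepsilon]$. Lemma 3 below then bounds the growth by $\sqrt r(e^{\varepsilon/2}-1)\le\Delta$. If the tuples common to both tables use the same sampling coins, the expected discrepancy per cell is at most $s\,\mathbb E|Z_c|=s/\sinh\varepsilon\le s/\varepsilon$. □

This baseline has $\sqrt r/\Delta$ in place of the $\tau$ in (1). The two agree when $\lambda=1$ and $r\le1/\Delta^2$. Outside that range, their ratio can be arbitrarily large.

## IV. BRANCHED SAMPLING

The attack of Lemma 1 works because the noise level is known. When an output is too strange to be explained by noise, the adversary must explain it by the data. We therefore draw a single noise level for the whole table and keep it secret. It is usually tiny, but a large value is always a possible explanation for a strange output.

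Fix $s\le1/4$ and $\alpha\in(0,1)$, and set
$$\sigma=\frac s{1-s},\qquad b=\frac{\sigma m(1-\alpha)}{\alpha},\qquad\beta=\frac{6sm}\alpha.\tag{2}$$
Let $\mathrm{Geo}(\theta)$ be the geometric distribution on $\{0,1,2,\dots\}$ with mean $\theta$.

**Phase 1 (Noise level):** Draw $\theta$ from the exponential distribution with mean $s/b$. It is never published.

**Phase 2 (Sampling):** Keep each generalized tuple with probability $s/(1+\theta)$.

**Phase 3 (Branching):**

- B1. For each kept tuple, add $\mathrm{Geo}(\theta)$ copies of it.
- B2. To each cell, add $\mathrm{Geo}(\theta)$ dummy tuples.
- B3. Publish the resulting histogram.

Given $\theta$, all random choices are independent. The technique needs $O(n+m)$ random draws and does not use $r$, $\lambda$ or $\Delta$. The expected count in cell $c$ is $sh_c+s/b$, so the expected size of the release is at most $sn+\alpha/(1-\alpha)$.

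Many tuples may be duplicated, but Phase 2 compensates by keeping fewer. Lemma 6 will show that the net effect on the output distribution is at most $\alpha$, however large the table is.

## V. MODELING JOINT ATTACKS

We use two standard facts. First, any two distributions satisfy
$$\mathrm{TV}(P,P')^2\le1-\Big(\sum_z\sqrt{P(z)P'(z)}\Big)^2.\tag{3}$$
The sum in (3) equals $1-\frac12\|\sqrt P-\sqrt{P'}\|_2^2$ and is multiplicative over products. Hence product distributions satisfy
$$\mathrm{TV}(\pi,\pi')^2\le\sum_i\big\|\sqrt{\pi_i}-\sqrt{\pi'_i}\big\|_2^2.\tag{4}$$

The second fact is the Efron–Stein inequality [10, Theorem 3.1]. If $Z$ is a function of independent variables, and each $Z_i$ is a function of all of them except the $i$-th, then $\mathrm{Var}\,Z\le\sum_i\mathbb E(Z-Z_i)^2$.

### A. From Likelihoods to Confidence

Consider a method that is defined on all histograms. Fix an output $y$, and let $w(h)$ be the probability of publishing $y$ from $h$. We call $w$ the *likelihood*.

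Corrupted victims have known values, so we may treat them as non-victims. Condition on the values of all non-victims, and let $H_0$ be their histogram. By independence, this leaves the victims' prior unchanged. The true posterior is a mixture of the conditional posteriors, so it suffices to bound the growth under each conditioning in which $y$ has positive probability.

Let $C_i$ be the random cell of victim $i$. Write $H=H_0+\sum_ie_{C_i}$ and $W=w(H)$.

*Lemma 3:* The largest conditional growth is $\delta=\mathbb E|W-\mathbb EW|/(2\,\mathbb EW)$, and
$$\delta^2\le\frac1{\mathbb EW}\sum_i\mathbb E\Big(\sqrt{w(H)}-\sqrt{w(H-e_{C_i})}\Big)^2.$$

*Proof:* The posterior has density $W/\mathbb EW$ with respect to the prior, which gives the formula for $\delta$. By (3),
$$\delta^2\le1-\frac{(\mathbb E\sqrt W)^2}{\mathbb EW}=\frac{\mathrm{Var}\sqrt W}{\mathbb EW}.$$
Now apply Efron–Stein, noting that $H-e_{C_i}$ does not depend on $C_i$. □

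### B. From Confidence to Likelihoods

For lower bounds we need a converse that applies to arbitrary methods. Let $P_\pi[y]$ be the probability of output $y$ when the microdata is drawn from $\pi$.

*Lemma 4:* Suppose that a method gives an $(r,\lambda,\Delta)$-guarantee with $\Delta\le1/4$. Let $\pi,\pi'$ be $\lambda$-admissible priors that differ in at most $r$ factors and satisfy $\mathrm{TV}(\pi,\pi')\le1/2$. Then $P_\pi[y]\le81^\Delta P_{\pi'}[y]$ for all $y$.

*Proof:* Let $V$ be the set of individuals whose factors differ. Let $F(z)$ be the probability of $y$ when $x_V=z$ and the other values follow their common factors. The function $\nu=\min\{\pi_V,\pi'_V\}$ has total mass $\omega\ge1/2$.

Under $\pi$, the ratio $\nu/\pi_V$ takes values in $[0,1]$ and has prior mean $\omega$. Its posterior mean is $\sum_z\nu(z)F(z)/P_\pi[y]$, and this is within $\Delta$ of $\omega$. Arguing likewise for $\pi'$, we obtain
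$$(\omega-\Delta)P_\pi[y]\le\sum_z\nu(z)F(z)\le(\omega+\Delta)P_{\pi'}[y].$$
Each inequality also holds when the probability in it is zero. Finally, $\frac{\omega+\Delta}{\omega-\Delta}\le\frac{1+2\Delta}{1-2\Delta}\le81^\Delta$. The last step holds because the logarithm of the middle expression is convex on $[0,1/4]$, and there is equality at both endpoints. □

## VI. FORMAL RESULTS

### A. The Likelihood of Branched Sampling

For a function $f$ on the nonnegative integers, define
$$Lf(h)=(h+1)f(h+1)-(2h+1)f(h)+hf(h-1).$$
Throughout, a term with coefficient $h$ is zero when $h=0$. For a function of histograms, $L_c$ denotes $L$ applied to coordinate $c$.

The argument follows the idea of the Li–Yau gradient estimate [6]. Sampling ensures that the first differences of $w$ are controlled by $L_cw$. The exponential distribution of $\theta$ ensures that $\sum_cL_cw$ is controlled by $w$ itself, for every output.

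*Lemma 5:* Let $0<t\le s\le1/4$, let $N\ge0$ be an integer, and let $f(h)=\binom hNt^N(1-t)^{h-N}$. For every $h\ge0$, we have $Lf(h)\ge-\sigma f(h)$, and each of
$$h\big(\sqrt{f(h)}-\sqrt{f(h-1)}\big)^2\qquad\text{and}\qquad|f(h+1)-f(h)|$$
is at most $2\big(Lf(h)+2\sigma f(h)\big)$.

*Proof:* If $h<N$, then $f$ vanishes at $h$ and below, and $Lf(h)=(h+1)f(h+1)$. All claims follow.

Assume $h\ge N$. Put $q=1-t$, $\kappa=t/q$, $j=h+1$ and $\xi=N-tj$. Since $\kappa\le\sigma$, it suffices to prove the claims with $\kappa$ in place of $\sigma$. We have
$$R:=\frac{f(h+1)}{f(h)}=\frac{qj}{j-N},\qquad\frac{hf(h-1)}{f(h)}=\frac{h-N}q.$$
Therefore
$$\frac{Lf(h)}{f(h)}=\frac{qj^2}{j-N}-2j+\frac{j-N}q+1-\frac1q=\Gamma-\kappa,\quad\text{where}\quad\Gamma=\frac{\xi^2}{q(j-N)}\ge0.$$
This proves the first claim. It remains to bound both quantities, divided by $f(h)$, by $2(\Gamma+\kappa)$.

For the first quantity, we may assume $h\ge1$. Since $(1-\sqrt a)^2\le(1-a)^2$ for $a\ge0$, the normalized quantity is at most
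$$h\Big(1-\frac{h-N}{qh}\Big)^2=\frac{(\xi+t)^2}{q^2h}.$$
If $N=0$, this equals $t^2h/q^2\le\Gamma/q$. If $N\ge1$, then $h\ge j-N\ge1$, and convexity of the square gives $(\xi+t)^2\le\xi^2/q+t$. The expression is then at most $(\Gamma+t)/q^2$. Both bounds suffice, because $q^2\ge9/16$.

For the second quantity, $R\ge q$ gives $1-R\le\kappa$. In the other direction, we use $\xi^2\ge N-2tj$. This is trivial if the right side is nonpositive. Otherwise $N\ge1$, and $\xi^2\ge N(N-2tj)\ge N-2tj$. Thus $\xi\le\xi^2+tj$, and
$$R-1=\frac\xi{j-N}\le q\Gamma+\kappa R.$$
As $\kappa\le1/3$, rearranging gives $R-1\le\frac32(\Gamma+\kappa)$. □

*Lemma 6:* Fix an output $y$. Let $w$ and $w_0$ be its likelihoods under branched sampling and the plain sample, respectively. For every histogram $h$,
$$w(h)\ge(1-\alpha)\,w_0(h),\tag{5}$$
$$\sum_ch_c\big(\sqrt{w(h)}-\sqrt{w(h-e_c)}\big)^2\le\beta\,w(h),\tag{6}$$
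$$\sum_c|w(h+e_c)-w(h)|\le\beta\,w(h).\tag{7}$$

*Proof:* Let $w_\theta$ be the likelihood for a fixed $\theta$. At $\theta=0$ this is indeed the likelihood of the plain sample. The generating function of $\mathrm{Geo}(\theta)$ is $\psi=1/(1+\theta(1-z))$. The number of rows produced by one input tuple has generating function
$$\varphi=1-\frac s{1+\theta}(1-z\psi)=1-s(1-z)\psi.$$
A cell with $h$ input tuples thus has output generating function $G(h)=\varphi^h\psi$. Differentiation gives $s\,\partial_\theta\varphi=(1-\varphi)^2$ and $s\,\partial_\theta\psi=(\varphi-1)\psi$, so
$$s\,\partial_\theta G(h)=h\varphi^{h-1}(1-\varphi)^2\psi+(\varphi-1)\varphi^h\psi=LG(h).$$
Compare coefficients of $z$. Cells are independent given $\theta$, so the product rule yields $s\,\partial_\theta w_\theta=\sum_cL_cw_\theta$. Since $w=\int_0^\infty(b/s)e^{-b\theta/s}w_\theta\,d\theta$ and $0\le w_\theta\le1$, integration by parts gives
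$$\sum_cL_cw=b\,(w-w_0).\tag{8}$$

Next, fix a cell $c$ and all coordinates of $h$ other than $h_c$. Condition on $\theta$ and on the number $N\le y_c$ of tuples that Phase 2 keeps in cell $c$. The conditional probability of $y$ no longer depends on $h_c$. As a function of $h_c$, therefore, $w$ is a nonnegative mixture of the functions in Lemma 5, with $t=s/(1+\theta)$.

The two quantities bounded in that lemma are convex and positively homogeneous in $f$, and $L$ is linear. Hence all three of its inequalities hold for $w$, with $L_c$ in place of $L$.

Summing the first inequality over $c$ and using (8) gives $b(w-w_0)\ge-\sigma mw$. This is (5), because $b/(b+\sigma m)=1-\alpha$. Summing the other two shows that the left sides of (6) and (7) are at most
$$2\big(b(w-w_0)+2\sigma mw\big)\le2(b+2\sigma m)\,w\le\frac{4\sigma m}\alpha\,w\le\beta w,$$
where the last step uses $\sigma\le4s/3$. □

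### B. Privacy Guarantees

*Theorem 1:* Let $s\le1/4$, $\alpha\in(0,1)$ and $\beta=6sm/\alpha$. Branched sampling is $\alpha$-faithful. For all $1\le r\le n$ and $1/d\le\lambda\le1$, it gives an $(r,\lambda,\Delta)$-guarantee with
$$\Delta=\min\{2\beta r\lambda,\ 2\beta\sqrt{r\lambda},\ \sqrt\beta\}.$$

*Proof:* Faithfulness follows from (5). For privacy we use the notation of Section V-A. The bounds are nondecreasing in $r$, so we may assume exactly $r$ uncorrupted victims. Step B2 makes $w$ strictly positive.

*The bound $\sqrt\beta$.* Cell $c$ contains at most $H_c$ victims. By (6), the sum in Lemma 3 is at most $\beta\,\mathbb EW$, so $\delta^2\le\beta$.

*The bound $2\beta\sqrt{r\lambda}$.* We may assume $\lambda\beta\le1/2$, since the bound exceeds 1 otherwise. Victim $i$ falls in each cell with probability at most $\lambda$. For any fixed $h$, (7) gives
$$\mathbb E|w(h+e_{C_i})-w(h)|\le\lambda\beta\,w(h),\tag{9}$$
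and also
$$\mathbb E\big(\sqrt{w(h+e_{C_i})}-\sqrt{w(h)}\big)^2\le\lambda\sum_c\frac{(w(h+e_c)-w(h))^2}{w(h)}\le\lambda\beta^2w(h).$$
Apply both with $h=H-e_{C_i}$, which is independent of $C_i$. The first shows that $\mathbb Ew(H-e_{C_i})\le2\,\mathbb EW$. The second, with Lemma 3, then gives $\delta^2\le2r\lambda\beta^2$.

*The bound $2\beta r\lambda$.* We may assume $r\lambda\beta\le1/2$. Let $W_i=w(H_0+e_{C_1}+\dots+e_{C_i})$, so that $W_0$ is constant and $W_r=W$. By (9), $\mathbb E|W_i-W_{i-1}|\le\lambda\beta\,\mathbb EW_{i-1}$. It follows that $\mathbb EW\ge(1-\lambda\beta)^r\,\mathbb EW_{i-1}\ge\frac12\mathbb EW_{i-1}$ for every $i$. Hence
$$\delta\le\frac{\mathbb E|W-W_0|}{\mathbb EW}\le\frac{\lambda\beta\sum_{i=1}^r\mathbb EW_{i-1}}{\mathbb EW}\le2r\lambda\beta.\qquad\square$$

*Example 1:* Take $g=2$, $d=50$, $\lambda=0.1$, $\alpha=0.1$ and $s=5\cdot10^{-6}$, so that $\beta=0.03$. A register of 200 million people yields about 1,000 published rows. Table I lists the guarantees. □

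| Victims $r$ | 1 | 10 | 40 | any number |
|---|---|---|---|---|
| Growth at most | 0.006 | 0.06 | 0.12 | 0.174 |

TABLE I. GUARANTEES OF THEOREM 1 IN EXAMPLE 1

### C. Optimality

*Theorem 2:* Let $d\ge2$, $0<s\le1$, $1\le r\le n$, $2/d\le\lambda\le1$ and $0<\Delta\le1/4$. Let $\alpha^*$ be the infimum of all $\alpha$ for which some $\alpha$-faithful method gives an $(r,\lambda,\Delta)$-guarantee. With $\Phi$ as in (1),
$$10^{-5}\,\Phi\le\alpha^*\le12\,\Phi.$$
The lower bound holds even if the guarantee is required only for priors whose factors are all $\lambda$-skewed.

*Proof of the upper bound:* If $12\Phi\ge1$, publish the empty table. Otherwise, suppress every group with $k_j<d\tau$. The plain sample contains a row from these groups with probability at most $s$ times their total size.

Let $m'$ be the number of remaining cells. If $m'=0$, we are done. Otherwise, run branched sampling on them with parameter $\alpha'=12sm'\tau<1$. Since $\tau\ge\lambda/\Delta$, we have $m'\tau\ge d\tau\ge8$, so $s<1/4$ as required. The total TV distance is at most $12\Phi$.

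Here $\beta=1/(2\tau)$, and Theorem 1 bounds the growth by $\min\{r\lambda/\tau,\sqrt{r\lambda}/\tau,1/\sqrt\tau\}$. The term corresponding to the minimizer in the definition of $\tau$ equals $\Delta$. Victims in suppressed groups add nothing, since their values are independent of the other values and the output.

*Proof of the lower bound:* We construct priors in which certain cells can be switched on or off. Privacy forces the method to treat the two states of a cell similarly, while faithfulness forces it to distinguish them.

*Step 1: Parameters.* Call $\ell=\lfloor d/2\rfloor$ of the values *rare* and the others *common*. Put $a=\lceil1/(2\lambda)\rceil$ and $\mu=1/(2a)$. Since $a\le1/\lambda$, we have $a\le\ell$ and $\lambda/2\le\mu\le\min\{\lambda,1/2\}$. Define
$$K=\lfloor1/\Delta\rfloor,\quad r'=\min\Big\{r,\Big\lfloor\frac{K^2}{9\mu}\Big\rfloor\Big\},\quad\rho=r'\mu,\quad J=\lceil3\sqrt\rho\,\rceil,\quad z=r'\lfloor K/J\rfloor.$$
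Then $K\ge\max\{4,4/(5\Delta)\}$, $r'\ge1$ and $1\le J\le K$.

We claim that $\min\{\rho,\sqrt\rho\}\ge\Delta\tau/5$. If $r'=r$, this follows from $\rho\ge r\lambda/2$. Otherwise $\rho\ge K^2/9-1/2\ge K^2/16\ge1$, and $\sqrt\rho\ge K/4\ge1/(5\Delta)\ge\Delta\tau/5$. Since $J\le4\max\{1,\sqrt\rho\}$, the claim gives
$$z\mu\ge\frac{\rho K}{2J}\ge\frac K8\min\{\rho,\sqrt\rho\}\ge\frac\tau{50}.\tag{10}$$

*Step 2: Priors.* In group $j$, let $z_j=\min\{z,k_j\}$, and form $\lfloor k_j/z_j\rfloor$ disjoint *teams* of $z_j$ people. Choose $\min\{\ell,a\lfloor k_j/z_j\rfloor\}$ of the group's rare cells as *test cells*. Assign each test cell $c$ to a team $T_c$, with at most $a$ cells per team. The sum of $\mu|T_c|$ over the group's test cells is
$$\min\big\{\ell z_j\mu,\ \tfrac12z_j\lfloor k_j/z_j\rfloor\big\}\ge\tfrac1{150}\min\{k_j,d\tau\}.$$
Indeed, the second term on the left is at least $k_j/4$. The first is at least $k_j/2$ if $z_j=k_j$. Otherwise it is at least $d\tau/150$, by (10) and $\ell\ge d/3$.

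Summing over groups, we can therefore choose $\mu'\in(0,\mu]$ such that
$$\Lambda:=s\mu'\sum_c|T_c|\quad\text{satisfies}\quad\Phi/150\le\Lambda\le1.$$
For a 0/1 vector $v$ indexed by the test cells, define a product prior $\pi_v$ as follows. Each member of $T_c$ falls in cell $c$ with probability $v_c\mu'$, and all other rare values have probability zero. Each individual's remaining mass, which is at least $1/2$, is spread uniformly over the common values. As $\mu'\le\lambda$ and $2/d\le\lambda$, every factor is $\lambda$-skewed.

*Step 3: Switching one cell.* Let $v,v'$ differ only in that $v_c=1$ and $v'_c=0$. Split $T_c$ into at most $\lfloor K/J\rfloor$ batches of at most $r'$ people. For one batch at a time, raise the probability of cell $c$ through the values $(i/J)^2\mu'$, $i=0,\dots,J$, taking the mass uniformly from the common values. This leads from $\pi_{v'}$ to $\pi_v$ in at most $K$ steps, and all factors stay $\lambda$-skewed.

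In one step, an individual's mass on $c$ changes from $p$ to $p'$, and the total common mass from $S-p$ to $S-p'$. The former two numbers are at most $1/2$, and the latter two at least $1/2$. Hence $|\sqrt{S-p}-\sqrt{S-p'}|\le|\sqrt p-\sqrt{p'}|$, and the individual contributes at most $2\mu'/J^2$ to (4). Consecutive priors thus satisfy $\mathrm{TV}^2\le2\rho/J^2<1/4$. Applying Lemma 4 at every step gives
$$P_{\pi_v}[y]\le81^{K\Delta}P_{\pi_{v'}}[y]\le81\,P_{\pi_{v'}}[y].\tag{11}$$

*Step 4: Faithfulness.* Let $E_c$ be the event that the output has exactly one row in the test cells, and that this row lies in $c$. These events are disjoint. For uniformly random $v$, put
$$A_1=\mathbb E_v\sum_{c:\,v_c=1}P_{\pi_v}[E_c],\qquad A_0=\mathbb E_v\sum_{c:\,v_c=0}P_{\pi_v}[E_c].$$
Pairing the vectors that differ only at $c$ and using (11), we get $A_1\le81A_0$. A plain sample never has a row in a cell that is switched off, so an $\alpha$-faithful method has $A_0\le\alpha$.

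Under $\pi_v$, individuals contribute a test-cell row to the plain sample independently, with probabilities $p_i\le1/2$. The sum $\sum_ip_i$ is at most 1, and its average over $v$ is $\Lambda/2$. Since $1-p\ge4^{-p}$ on $[0,1/2]$, exactly one such row appears with probability at least $\frac14\sum_ip_i$. Faithfulness gives $A_1\ge\Lambda/8-\alpha$. Altogether,
$$\alpha\ge\Lambda/656\ge\Phi/98400.\qquad\square$$

In particular, suppose that $\alpha<10^{-5}$ and every group has at least $d\tau$ members. The highest feasible sampling rate is then $\Theta(\alpha/(m\tau))$, and branched sampling attains this order.

### D. Beyond the Critical Rate

For $s\le\Delta^2/(600m)$, Theorem 1 protects all predicates of the table with a release that equals the plain sample with probability $0.99$. One might hope that, at higher rates, changing a few rows would suffice. The next theorem rules this out.

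*Theorem 3:* There are absolute constants $c_0,c_1>0$ with the following property. Suppose that all groups have equal size, $m\ge60$, $\lambda\ge2/d$, $\Delta\le1/4$, $n\ge m^2/\Delta^2$ and $s\ge c_1\Delta^2/m$. Take any method with an $(n,\lambda,\Delta)$-guarantee. For each microdata, take any coupling of its output $y$ with the plain sample $y^0$. Then, for some microdata,
$$P\big[\,\|y-y^0\|_1\ge c_0\,sm\sqrt n/\Delta\,\big]\ge1/2.$$

*Proof:* Form $\lfloor d/2\rfloor$ disjoint pairs of cells in each group. The total number $A$ of pairs satisfies $20\le m/3\le A\le m/2$. Let $J=\lfloor A/(80\Delta)\rfloor$ and $\gamma=J/(2\sqrt n)$. Then $J\ge\max\{1,m/(480\Delta)\}$ and $\gamma\le1/2$.

Let $\pi_0$ be the uniform prior. For $v\in\{\pm1\}^A$, obtain $\pi_v$ by giving the two cells of pair $i$ the probabilities $(1+\gamma v_i)/d$ and $(1-\gamma v_i)/d$, for every member of their group. Interpolate linearly from $\pi_0$ to $\pi_v$, factor by factor, in $J$ equal steps. All factors remain $\lambda$-skewed.

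In each step, every probability changes by at most $\gamma/(Jd)$ and stays at least $1/(2d)$. By (4), consecutive priors satisfy $\mathrm{TV}^2\le n\gamma^2/(2J^2)=1/8$. Lemma 4 gives
$$P_{\pi_v}[y]\le81^{J\Delta}P_{\pi_0}[y]\le e^{A/16}P_{\pi_0}[y].\tag{12}$$

Draw $v$ uniformly, and draw the microdata from $\pi_v$. Let $D_i(y)$ be the first count of pair $i$ minus the second, and guess $v_i$ by the sign of $D_i(y)$, with ties counted as $+1$. If $y$ came from $\pi_0$, independently of $v$, Hoeffding's inequality would bound the probability of at most $A/4$ wrong guesses by $e^{-A/8}$. By (12), the actual probability is at most $e^{-A/16}<0.3$.

Put $B=2\gamma sn/m\ge s\sqrt n/(480\Delta)$. Each wrong guess implies $|D_i(y)-v_iB|\ge B$. So, with probability at least $0.7$,
$$\sum_i|D_i(y)-v_iB|\ge AB/4.$$
Given $v$, the variable $D_i(y^0)$ has mean $v_iB$ and variance at most $2sn/m$. By Markov's inequality, with probability at least $0.8$,
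$$\sum_i|D_i(y^0)-v_iB|\le5A\sqrt{2sn/m}\le AB/8,$$
where the last step holds if $c_1\ge3200\cdot480^2$.

Both events occur with probability at least $1/2$. In that case $\|y-y^0\|_1\ge AB/8\ge sm\sqrt n/(11520\Delta)$. By averaging, some fixed microdata has the stated property. □

Lemma 2 with $r=n$ matches this bound up to a constant. Under the assumptions of Theorem 3, the worst-case median number of changed rows therefore jumps from zero to $\Theta(sm\sqrt n/\Delta)$ as the rate crosses a constant-factor window around $\Delta^2/m$.

## VII. RELATED WORK

Corruption, $\Delta$-growth and $\lambda$-skewed knowledge come from Tao et al. [1], who build on the worst-case breaches of Evfimievski et al. [2]. Their analysis concerns one victim and one published tuple per group, and gives no lower bound over all methods. Chaudhuri and Mishra [11] study when an unperturbed sample is private, and Li et al. [12] combine sampling with $k$-anonymization. Both protect one individual and allow a failure probability.

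Our utility measure is closest to that of differentially private sampling. Raskhodnikova et al. [13] show that producing one $\alpha$-accurate draw from a $d$-valued distribution takes $\Theta(d/(\alpha\varepsilon))$ records, and [14], [15] improve the constant. For $t$ jointly accurate draws, Cheu and Nayak [15] use $O(t^2d/(\alpha\varepsilon))$ records under pure privacy, and a number linear in $t$ under approximate privacy. These works assume i.i.d. input and a fixed output size. The case $r=\lambda=1$ of Theorem 2 is their analogue, and standard noise attains it (Lemma 2). Our contribution is the dependence on $r$ and $\lambda$, above all its saturation. The last step of our lower bound is an Assouad-type argument with rare values, in the spirit of [13].

Protection of a whole independent dataset is studied through max-information [4] and perfect generalization [5]. The general conversions from pure differential privacy lose a factor of order $\sqrt n$, as Lemma 2 does. Blanc [17] shows that subsampling alone limits the average information revealed by an output with small range. A plain sample, however, gives no nontrivial guarantee for every output. Swanberg et al. [16] bound attacks on several targets under product priors, for all differentially private mechanisms and for success measures that are sums over the targets. We cover arbitrary predicates, with a bound independent of their number of victims, by designing a particular mechanism.

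Several ingredients of our technique are known. The operator $L$ generates a critical birth-and-death process with immigration, and the generating functions of such processes go back to Kendall [9]. Randomizing a noise scale appears in R²DP [18], and sampling with dummy records in augmented shuffle protocols [19]. Bounding the gradient of a positive solution by its time derivative is the idea of Li and Yau [6], with a square-root version on graphs in [20]. We are not aware of an earlier use of such an estimate, together with a secret exponential running time, to bound posterior confidence.

## VIII. CONCLUSIONS

This paper extends anti-corruption publication from one victim to many. For fixed public groups, independent background knowledge, $\lambda\ge2/d$ and $\Delta\le1/4$, Expression (1) gives the distance from a plain sample to the nearest safe publication, up to absolute constants. This distance stops increasing, again up to constants, once $r\lambda$ reaches $1/\Delta^2$. A single secret noise level, with suppression of small groups, attains it.

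Our results are theoretical, and the constants are not optimized. The feasible rates are most useful for large tables with few cells, a limitation that Theorem 2 shows to be inherent in faithfulness for the whole release. It remains open to find sharp constants, to settle the range $1/d\le\lambda<2/d$, and to handle priors with limited dependence, such as correlations within households.

## REFERENCES

[1] Y. Tao, X. Xiao, J. Li, and D. Zhang, "On anti-corruption privacy preserving publication," in *ICDE*, 2008.

[2] A. Evfimievski, J. Gehrke, and R. Srikant, "Limiting privacy breaches in privacy preserving data mining," in *PODS*, 2003.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[4] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *NIPS*, 2015.

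[5] R. Cummings, K. Ligett, K. Nissim, A. Roth, and Z. S. Wu, "Adaptive learning with robust generalization guarantees," in *COLT*, 2016.

[6] P. Li and S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Mathematica*, vol. 156, 1986.

[7] D. Kifer and A. Machanavajjhala, "No free lunch in data privacy," in *SIGMOD*, 2011.

[8] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," in *STOC*, 2009.

[9] D. G. Kendall, "On the generalized 'birth-and-death' process," *Annals of Mathematical Statistics*, vol. 19, 1948.

[10] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[11] K. Chaudhuri and N. Mishra, "When random sampling preserves privacy," in *CRYPTO*, 2006.

[12] N. Li, W. Qardaji, and D. Su, "On sampling, anonymization, and differential privacy: Or, k-anonymization meets differential privacy," arXiv:1101.2604.

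[13] S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg, "Differentially private sampling from distributions," in *NeurIPS*, 2021.

[14] N. Tasnim, A. Gilani, L. Sankar, and O. Kosut, "Reveal-or-obscure: A differentially private sampling algorithm for discrete distributions," arXiv:2504.14696.

[15] A. Cheu and D. Nayak, "Differentially private multi-sampling from distributions," arXiv:2412.10512.

[16] M. Swanberg, M. S. M. S. Annamalai, J. Hayes, B. Balle, and A. Smith, "A unified framework for adversary-aware differential privacy bounds," arXiv:2507.08158.

[17] G. Blanc, "Subsampling suffices for adaptive data analysis," in *STOC*, 2023.

[18] M. Mohammady et al., "R²DP: A universal and automated approach to optimizing the randomization mechanisms of differential privacy for utility metrics with no known optimal distributions," in *CCS*, 2020.

[19] T. Murakami, Y. Sei, and R. Eriguchi, "Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy," in *IEEE Symposium on Security and Privacy*, 2025.

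[20] F. Bauer, P. Horn, Y. Lin, G. Lippner, D. Mangoubi, and S.-T. Yau, "Li-Yau inequality on graphs," *Journal of Differential Geometry*, vol. 99, 2015.
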